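\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}

\title{\LARGE \bf A short proof of consensus for asynchronous $k$-nearest-neighbors dynamics with $n<2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the opinion model of Rossi and Frasca, in which at every step one of $n$ agents, drawn independently and uniformly, adopts the average of the $k$ opinions nearest to its own. They proved that consensus is reached almost surely when $n<2k$. We derive this theorem from one application of the Cauchy--Schwarz inequality, which shows that an update multiplies the variance of the opinions, in expectation, by at most $1-\frac2n+\frac1k$. Under the same assumptions, this estimate also gives a polynomial bound on the convergence time.
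\end{abstract}

\section{Introduction}

People can attend to only a few of the opinions around them, and they tend to favor those that resemble their own. Rossi and Frasca~\cite{RF18} modeled this behavior by letting $n$ agents move, one at a time and in random order, to the average of their $k$ nearest neighbors. Their main result \cite[Theorem~8]{RF18} is almost sure convergence to consensus when $n<2k$. The obstacles to a proof are that the interaction graph changes with the opinions and that influence need not be mutual. They overcome them with five lemmas, which follow the neighborhoods of the extreme agents along a specially designed sequence of $2k-2$ updates and show that it shrinks the range of the opinions. The Borel--Cantelli lemma then ensures that such sequences occur infinitely often.

Several related results are known. In~\cite{RF20}, the neighbors are selected within a random sample of $m$ agents, and consensus is obtained for $n>2(m-k)$, which for $m=n$ is again $n<2k$. (We quote this result from the abstract of that paper, and we do not treat sampling here.) For a synchronous model in continuous time, consensus of small groups follows quickly from a differential inequality for the range \cite[Proposition~3]{CFR20}. That argument has no one-step analogue in our setting: if each extreme opinion is shared by two agents, no single update changes the range. Averaging over a majority of the agents has also been studied for algorithms that proceed in rounds~\cite{CFN}, and random asynchronous averaging for a fixed matrix of weights~\cite{CXCL}.

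In this paper we make two contributions: (1) we prove the theorem of Rossi and Frasca from a single one-step inequality, with no ordering of the agents, no tracking of neighborhoods and no special sequence of updates; (2) still for $n<2k$, we deduce from this inequality a bound on the convergence time under uniform selection, which the proof in~\cite{RF18} was not designed to give, and we recover the extension to non-uniform selection that is remarked there.

Our tools are classical. Estimating the expected squared distance from the current mean is the standard method for randomized consensus algorithms~\cite{BGPS,FZ08}. Inequality~\eqref{eq:cs} below, on the mean of $k$ out of $n$ numbers, is known in statistics: see Samuelson~\cite{Sam68} for $k=1$ and Mallows and Richter~\cite{MR69} for general $k$. We include its proof. What we add is the observation that the two together give exactly the threshold $n<2k$, whoever the neighbors are.

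\section{The dynamical model}

We use the model and the notation of~\cite{RF18}. Fix integers $1\le k\le n$. A configuration $\xx\in\R^n$ lists the opinions of the agents in $V=\{1,\ldots,n\}$. The neighborhood $N_i$ of agent $i$ consists of the $k$ agents $j\in V$ for which $|x_j-x_i|$ is smallest, with ties resolved in favor of lower indices. We write $f(\xx,i)$ for the configuration obtained from $\xx$ by replacing the single entry $x_i$ with
$$\frac1k\sum_{j\in N_i}x_j\,.$$
An initial configuration $\xx(0)=\xx^0$ and a sequence of agents $I(t)\in V$ determine the trajectory
\begin{equation}\label{eq:dyn}
\xx(t+1)=f(\xx(t),I(t))\,,\qquad t\ge0\,.
\end{equation}
A \emph{consensus} is a configuration $c\1$, in which all opinions equal the same $c\in\R$.

\section{Convergence to consensus}\label{sec:conv}

This section contains the whole proof. We measure disagreement by
$$W(\xx)=\sum_{j\in V}(x_j-\bar x)^2=\min_{z\in\R}\sum_{j\in V}(x_j-z)^2\,,
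\qquad\text{where}\quad \bar x=\frac1n\sum_{j\in V}x_j\,,$$
and we set
$$\rho=1-\frac2n+\frac1k\,.$$
Note that $\rho\ge0$, and that $\rho<1$ if and only if $n<2k$.

\begin{lemma}\label{lem:step}
For all $1\le k\le n$ and all $\xx\in\R^n$,
$$\frac1n\sum_{i\in V}W(f(\xx,i))\le\rho\,W(\xx)\,.$$
\end{lemma}
\begin{proof}
Let $u_j=x_j-\bar x$. An update of agent $i$ moves its opinion from $\bar x+u_i$ to $\bar x+a_i$, where, since the $u_j$ sum to zero,
$$a_i=\frac1k\sum_{j\in N_i}u_j=\sum_{j\in N_i}\Big(\frac1k-\frac1n\Big)u_j-\sum_{j\notin N_i}\frac1n\,u_j\,.$$
The squares of the coefficients on the right add up to $k\big(\frac1k-\frac1n\big)^2+\frac{n-k}{n^2}=\frac1k-\frac1n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
a_i^2\le\Big(\frac1k-\frac1n\Big)W(\xx)\,.
\end{equation}
Choosing $z=\bar x$ in the minimum that defines $W(f(\xx,i))$, we get
$$W(f(\xx,i))\le W(\xx)-u_i^2+a_i^2\le\Big(1+\frac1k-\frac1n\Big)W(\xx)-u_i^2\,.$$
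Now average over $i$ and use $\sum_i u_i^2=W(\xx)$.
\end{proof}

The convergence theorem follows by iterating the lemma.

\begin{theorem}[{\cite[Theorem~8]{RF18}}]\label{thm:main}
Let $1\le k\le n<2k$, and let the agents $I(t)$, $t\ge0$, be independent and uniformly distributed on $V$. For every $\xx^0\in\R^n$, the trajectory~\eqref{eq:dyn} converges almost surely to a consensus $c\1$, whose random value $c$ lies in $[\min_i x_i^0,\max_i x_i^0]$.
\end{theorem}
\begin{proof}
Since $I(t)$ is uniform and independent of $\xx(t)$, Lemma~\ref{lem:step} gives $\E\,W(\xx(t+1))\le\rho\,\E\,W(\xx(t))$, and so
\begin{equation}\label{eq:decay}
\E\,W(\xx(t))\le\rho^t\,W(\xx^0)\,.
\end{equation}
As $\rho<1$, the sum $\sum_t W(\xx(t))$ has finite expectation. Hence it is finite, and $W(\xx(t))\to0$, almost surely.

Each new opinion is an average of current ones, so the closed intervals
$$J(t)=\big[\min_i x_i(t),\ \max_i x_i(t)\big]$$
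satisfy $J(t+1)\subseteq J(t)$. Their lengths are at most $2\sqrt{W(\xx(t))}$. Almost surely, then, they shrink to a single point $c\in J(0)$, and every opinion converges to $c$.
\end{proof}

As observed in~\cite{RF18}, the statement cannot hold for all $\xx^0$ when $n\ge2k$: if $k$ agents have opinion $0$ and the others have opinion $1$, nobody moves.

\section{Consequences of the proof}

In this section we draw some further conclusions from Lemma~\ref{lem:step}; none of them is needed for Theorem~\ref{thm:main}. Let $\delta(t)$ be the length of $J(t)$. We have
\begin{equation}\label{eq:compare}
\tfrac12\,\delta(t)^2\le W(\xx(t))\le\tfrac n4\,\delta(t)^2\,.
\end{equation}
For the first inequality, keep only the terms of the two extreme opinions in $W$. For the second, take $z$ to be the midpoint of $J(t)$.

\subsection{Convergence time}

\begin{coro}\label{cor:time}
Under the assumptions of Theorem~\ref{thm:main}, let $\varepsilon,\eta\in(0,1)$ and let $t\ge0$ be an integer with
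$$t\ge\frac{kn}{2k-n}\,\ln\frac{n}{2\varepsilon^2\eta}\,.$$
With probability at least $1-\eta$, we have $|x_i(s)-c|\le\varepsilon\,\delta(0)$ for all $i\in V$ and all $s\ge t$.
\end{coro}
\begin{proof}
We may assume $\delta(0)>0$. By Markov's inequality, \eqref{eq:decay} and \eqref{eq:compare},
$$\P\big(\delta(t)>\varepsilon\,\delta(0)\big)\le\frac{n\rho^t}{2\varepsilon^2}\le\frac{n}{2\varepsilon^2}\,e^{-(1-\rho)t}\le\eta\,,$$
because $1-\rho=\frac{2k-n}{kn}$. For $s\ge t$, both $x_i(s)$ and $c$ belong to $J(t)$.
\end{proof}

For fixed $\varepsilon$ and $\eta$, this is $O(n^2\log n)$ updates whenever $n<2k$, and $O(n\log n)$ updates if $k/n$ stays above a constant larger than $\frac12$. The next example shows that, for $k<n<2k$, the one-step decrease $1-\rho$ in Lemma~\ref{lem:step} is optimal up to a factor of two.

\begin{example}
Let $k<n<2k$. Give opinion $0$ to $k$ agents and opinion $1$ to the other $n-k$, so that $W(\xx)=k(n-k)/n$. An agent at $0$ does not move when selected. An agent at $1$ moves down by $d=(2k-n)/k=n(1-\rho)$, which changes $W$ by $-2dk/n+(1-\frac1n)d^2$. Therefore
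$$\frac1n\sum_{i\in V}W(f(\xx,i))\ge W(\xx)-\frac{n-k}{n}\cdot\frac{2dk}{n}=\big(1-2(1-\rho)\big)W(\xx)\,.$$
\end{example}

\subsection{Non-uniform selection}

Rossi and Frasca remark that their theorem remains true when the agents are drawn with any fixed positive probabilities. To recover this fact we borrow their idea of waiting for a shrinking sequence, whose existence is now immediate from Lemma~\ref{lem:step}.

\begin{coro}\label{cor:nonuniform}
Let $1\le k\le n<2k$, and suppose that for some $p>0$,
$$\P\big(I(t)=i\mid I(0),\ldots,I(t-1)\big)\ge p\qquad\text{for all } i\in V,\ t\ge0\,.$$
Then the conclusion of Theorem~\ref{thm:main} holds.
\end{coro}
\begin{proof}
By Lemma~\ref{lem:step}, in every configuration $\xx$ some agent $i$ satisfies $W(f(\xx,i))\le\rho\,W(\xx)$. Fix an integer $T\ge1$ with $n\rho^T\le1$. Given the selections before time $t$, with probability at least $p^T$ each of the next $T$ selections is such an agent for the configuration at hand. In that case \eqref{eq:compare} gives
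$$\delta(t+T)^2\le\tfrac n2\,\rho^T\delta(t)^2\le\tfrac12\,\delta(t)^2\,.$$
Since $\delta$ never increases, $\E[\delta(t+T)^2]\le(1-\frac12p^T)\,\E[\delta(t)^2]$. The limit of $\delta(t)$ thus has zero second moment and vanishes almost surely. As before, the intervals $J(t)$ shrink to a point of $J(0)$.
\end{proof}

\section{Conclusion}

In this paper we have reduced the consensus theorem of~\cite{RF18} to the comparison of two numbers. A uniformly chosen update removes an opinion that accounts, on average, for a fraction $\frac1n$ of the disagreement, and inserts one that accounts for at most a fraction $\frac1k-\frac1n$. The first number exceeds the second exactly when $n<2k$.

The only property of $N_i$ that we used is its cardinality. Lemma~\ref{lem:step}, Theorem~\ref{thm:main} and both corollaries therefore hold for any rule that assigns $k$ distinct neighbors to each agent as a function of the current configuration. For the same reason, the argument does not address convergence when $n\ge2k$, where the identity of the neighbors matters.

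\end{document}
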